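# Two-Sample Causal Discovery by the Chain Rule: A Short Proof That COMB-PC Is Correct

Claude

*Autonomous unpublished manuscript*

**Problem definition.** The COMB-PC algorithm of Anderer, Kaynar, and Mitrofanov learns a causal graph from two samples, one lacking the treatment and the other lacking the long-term outcomes. Their main theorem says that the output contains the true graph and contains only graphs Markov equivalent to it. Their proof relies on the theory of d-separation, the soundness of Meek's rules, and the Verma–Pearl equivalence criterion. **Methodology/results.** We prove the full theorem from the definitions, assuming none of these results. The key is one identity. If two graphs share their skeleton and v-structures, then expanding the factorization of one in the order of the other gives an expression that is symmetric in the two graphs. This replaces the usual induction over active paths or edge reversals. **Managerial implications.** The guarantee behind the authors' treatment-effect bounds and redesign rule can be checked in about a page of elementary probability.

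*Key words:* causal structure learning; Markov equivalence; PC algorithm; surrogates; chain rule

## 1. Introduction

An experiment often ends long before the outcomes of interest can be measured. An analyst may then hold one sample that links the treatment to early responses, and another that links early responses to later outcomes. Anderer, Kaynar, and Mitrofanov (henceforth AKM) show that these two samples determine the causal graph up to Markov equivalence. This is their Theorem 1, from which their Theorems 2 and 3 are deduced.

The theorem requires two things. First, the algorithm must find the correct adjacencies and v-structures and draw no false arrow. This is a local check. Second, graphs that agree on these local features must entail the same conditional independences, however many variables are involved. This is the substantial step, and AKM quote it from Verma and Pearl (1990) as their Lemma 2. We show that it is an instance of the chain rule.

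### 1.1. Contributions

- *A direct proof of the equivalence step.* Proposition 1 gives a single formula for the factorizations of both graphs. Its proof examines no paths, builds no intermediate graphs, and uses no induction on graphs.
- *A self-contained proof of the theorem.* The algorithm needs only three dependence facts, and one construction with fair coins supplies all three. Hence d-separation can be dropped altogether.

Section 2 discusses earlier proofs. Sections 3 and 4 state the setting, the algorithm, and the theorem. Section 5 presents the identity, and Section 6 concludes. Appendix A contains the complete proof.

## 2. Literature Review

Three streams of work are relevant: (i) constraint-based discovery, (ii) graphical proofs of Markov equivalence, and (iii) algebraic invariants of equivalent graphs.

*Constraint-based discovery.* Recovering adjacencies and colliders from separating sets goes back to Verma and Pearl (1990) and the PC algorithm (Spirtes et al. 2000). The orientation rules and their soundness are in Meek (1995a). AKM observe that a separating parent set can always be found within one sample. Our check of the algorithm is a condensed form of these arguments. Lemmas 1 and 2 are also standard (Lauritzen et al. 1990, Verma and Pearl 1990), and we prove them for completeness.

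*Graphical proofs of Markov equivalence.* The criterion is due to Verma and Pearl (1990) and Frydenberg (1990); see also Andersson et al. (1997). Verma and Pearl's argument transfers active paths from one graph to the other by induction. Chickering (1995) and Kočka et al. (2001) instead connect the graphs by reversing covered edges, one at a time. That route must find a covered edge, show that its reversal preserves acyclicity, the v-structures, and the model, and then iterate. It remains a standard way to establish invariance across an equivalence class (e.g., Lauritzen and Zwiernik 2026). We keep one observation from the proof of Chickering's Lemma 2: if $u\to v$ is reversed in the other graph, then $u$ is adjacent to every other parent of $v$. None of the remaining steps is needed.

*Algebraic invariants.* It is known that equivalent graphs have the same formal factorization, or *standard imset* (Studený 2005, Corollary 7.1). A proof of the criterion can also be assembled from Theorem 3.2 and Lemma 3.9 of Hemmecke et al. (2010), using Möbius inversion over all subsets of nodes and an induction on subset size. Thus the equality of the two outer products in Proposition 1 is not new. What we have not found in earlier work is the symmetric expression between them, which makes the equality immediate. For trees it is essentially the edge expansion of Chow and Liu (1968). Refining each order by the other is analogous to the proof of Schreier's refinement theorem in group theory.

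## 3. Problem Setup

As in AKM, $\mathbf V$ is a finite set of discrete variables divided into four successive *stages*: covariates $\mathbf X$, the treatment $W$, short-term variables $\mathbf S$, and a nonempty set $\mathbf Y$ of long-term outcomes. The experimental sample records $\mathbf V^E=\mathbf V\setminus\mathbf Y$, and the observational sample records $\mathbf V^O=\mathbf V\setminus\{W\}$. The true directed acyclic graph (DAG) on $\mathbf V$ is $\mathcal G^*$, and $P$ is the joint distribution it generates. We keep AKM's numbering of the assumptions.

**Assumption 1 (Common Mechanism).** *Both samples arise from $\mathcal G^*$, with the same structural equation for each variable other than $W$.*

**Assumption 2 (Randomization).** *Treatment is randomized given $\mathbf X$, so all parents of $W$ lie in $\mathbf X$.*

**Assumption 3 (Stage Structure).** *In $\mathcal G^*$, (i) every edge between different stages points to the later stage, and (ii) $W$ has no child in $\mathbf Y$.*

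## 4. Learning the Causal Graph from Two Samples

### 4.1. Background: Markov Distributions and Equivalence

Write $\mathrm{Pa}_{\mathcal G}(v)$ for the parents of $v$ in $\mathcal G$. A *topological order* lists parents before their children. The *skeleton* records adjacencies without directions. A *v-structure* is a configuration $a\to b\leftarrow c$ with $a$ and $c$ nonadjacent.

A distribution is *Markov* to $\mathcal G$ if, given its parents, each variable is independent of its other nondescendants. The graph *entails* a conditional independence if that independence holds in every discrete distribution Markov to it. Two DAGs are *Markov equivalent* when their entailed independences coincide.

**Assumption 4 (Markov).** *$P$ is Markov to $\mathcal G^*$.*

**Assumption 5 (Faithfulness).** *Every conditional independence of $P$ is entailed by $\mathcal G^*$.*

**Assumption 6 (Sufficiency).** *No two variables in $\mathbf V$ have a common cause outside $\mathbf V$.*

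### 4.2. The COMB-PC Algorithm

Call a pair *excluded* if it has the form $\{W,y\}$ with $y\in\mathbf Y$. Assign every other pair to the observational sample if it meets $\mathbf Y$, and to the experimental sample otherwise.

**Phase 1 (Skeleton Discovery).** Join all pairs that are not excluded. For $\ell=0,\dots,|\mathbf V|-3$, test each pair $\{a,c\}$ that is still joined for independence given each set of $\ell$ other variables in its sample. At the first independence, delete the edge and record the conditioning set as $\mathrm{Sep}(a,c)$.

**Phase 2 (Edge Orientation).**

1. For each nonadjacent, nonexcluded pair $\{a,c\}$ and each common neighbor $b\ne W$ outside $\mathrm{Sep}(a,c)$, orient $a\to b\leftarrow c$.
2. Orient each undirected edge between different stages toward the later stage.
3. While possible, replace an undirected edge $u-v$ by $u\to v$ when one of the following is present:
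   - (R1) $a\to u$, with $a$ and $v$ nonadjacent;
   - (R2) $u\to a\to v$;
   - (R3) $u-a\to v$ and $u-b\to v$, with $a$ and $b$ nonadjacent;
   - (R4) $u-a\to b\to v$ and $u-b$, with $a$ and $v$ nonadjacent.
4. Call the resulting graph $\mathcal G_2$, and return the set $\mathbf G$ of DAGs consistent with it.

As in AKM's proof, a DAG is *consistent* with $\mathcal G_2$ if it contains every arrow of $\mathcal G_2$ and has the same skeleton and v-structures as $\mathcal G_2$ (Dor and Tarsi 1992).

**Assumption 7 (Correct Tests).** *Each test in Phase 1 reports independence exactly when that independence holds under $P$.*

**Theorem 1 (AKM).** *Under Assumptions 1–7, $\mathcal G^*\in\mathbf G$, and every $\mathcal G\in\mathbf G$ is Markov equivalent to $\mathcal G^*$.*

The proof in Appendix A invokes only Assumptions 3, 4, 5, and 7.

**Remark 1.** Every d-separation of a DAG holds as an independence in all distributions Markov to it (Lauritzen et al. 1990), and every other independence statement fails in some discrete one (Meek 1995b). The theorem is therefore unchanged if entailment is defined by d-separation. The proof also covers nondiscrete $P$, because it uses $P$ only through Assumptions 4, 5, and 7. Nothing below depends on this remark.

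## 5. Markov Equivalence from the Chain Rule

Fix any mass function $p$ on $\mathbf V$ and a configuration $x$ with $p(x)>0$. Abbreviate $p(x_A)$ to $p(A)$ and $p(x_v\mid x_A)$ to $p(v\mid A)$. All these numbers are positive. For distinct $u,v\notin A$, adding $u$ to the conditioning set multiplies $p(v\mid A)$ by

$$
r(u,v\mid A):=\frac{p(v\mid A\cup\{u\})}{p(v\mid A)}=\frac{p(A\cup\{u,v\})\,p(A)}{p(A\cup\{u\})\,p(A\cup\{v\})}=r(v,u\mid A). \tag{1}
$$

**Proposition 1 (Symmetric Factorization).** *Let $\mathcal G$ and $\mathcal H$ be DAGs on $\mathbf V$ with the same skeleton and v-structures. Put $G_v=\mathrm{Pa}_{\mathcal G}(v)$ and $H_v=\mathrm{Pa}_{\mathcal H}(v)$. Then*

$$
\prod_v p(v\mid G_v)\;=\;\prod_v p(v\mid G_v\cap H_v)\prod_{\substack{u\to v\text{ in }\mathcal G\\ v\to u\text{ in }\mathcal H}} r(u,v\mid G_v\cap H_u)\;=\;\prod_v p(v\mid H_v). \tag{2}
$$

The middle expression conditions each variable on the parents that the two graphs agree on. It then applies one correction for each disputed edge, and that correction is the same from either side.

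For example, let $\mathcal G$ be the complete DAG with order $a,b,c$, and let $\mathcal H$ be its reversal. The middle expression is

$$
p(a)\,p(b)\,p(c)\;r(a,b\mid\emptyset)\;r(b,c\mid\emptyset)\;r(a,c\mid b),
$$

which accounts for all three reversals at once.

## 6. Discussion and Conclusions

The correctness of COMB-PC comes down to a local check of the algorithm and the symmetry in (1). The two-sample design matters only in the local check, where it must leave a separating parent set observable and hide no v-structure. Proposition 1 does not involve the design, so it also shortens the correctness proof of the ordinary PC algorithm. Like AKM's theorem, the result presumes correct tests and makes no finite-sample claim.

## References

Anderer, Arielle, Nur Kaynar, Dmitry Mitrofanov. Redesigning policies for lasting impact with causal graphs: Evidence from Uganda's Youth Opportunities Program. Manuscript.

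Andersson, Steen A., David Madigan, Michael D. Perlman. 1997. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* **25**(2) 505–541.

Chickering, David Maxwell. 1995. A transformational characterization of equivalent Bayesian network structures. *Proc. 11th Conference on Uncertainty in Artificial Intelligence*. 87–98.

Chow, C. K., C. N. Liu. 1968. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory* **14**(3) 462–467.

Dor, Dorit, Michael Tarsi. 1992. A simple algorithm to construct a consistent extension of a partially oriented graph. Tech. Rep. R-185, UCLA Cognitive Systems Laboratory.

Frydenberg, Morten. 1990. The chain graph Markov property. *Scandinavian Journal of Statistics* **17** 333–353.

Hemmecke, Raymond, Silvia Lindner, Milan Studený. 2010. Learning restricted Bayesian network structures. arXiv:1011.6664.

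Kočka, Tomáš, Remco R. Bouckaert, Milan Studený. 2001. On characterizing inclusion of Bayesian networks. *Proc. 17th Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.2282.

Lauritzen, Steffen L., A. P. Dawid, B. N. Larsen, H.-G. Leimer. 1990. Independence properties of directed Markov fields. *Networks* **20** 491–505.

Lauritzen, Steffen, Piotr Zwiernik. 2026. Bayesian networks of density operators. arXiv:2607.27876.

Meek, Christopher. 1995a. Causal inference and causal explanation with background knowledge. *Proc. 11th Conference on Uncertainty in Artificial Intelligence*. 403–410.

Meek, Christopher. 1995b. Strong completeness and faithfulness in Bayesian networks. *Proc. 11th Conference on Uncertainty in Artificial Intelligence*. 411–418.

Spirtes, Peter, Clark Glymour, Richard Scheines. 2000. *Causation, Prediction, and Search*. 2nd ed. MIT Press.

Studený, Milan. 2005. *Probabilistic Conditional Independence Structures*. Springer.

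Verma, Thomas, Judea Pearl. 1990. Equivalence and synthesis of causal models. *Proc. 6th Conference on Uncertainty in Artificial Intelligence*. arXiv:1304.1108.

## Appendix

## A. Proofs

**Lemma 1 (Factorization).** *Let $\mathcal G$ be a DAG with parent sets $\mathrm{Pa}(v)$.*

*(i) Any product $\prod_v k_v(x_v\mid x_{\mathrm{Pa}(v)})$ of conditional mass functions is Markov to $\mathcal G$.*

*(ii) A mass function $p$ is Markov to $\mathcal G$ if and only if $p(x)=\prod_v p(x_v\mid x_{\mathrm{Pa}(v)})$ whenever $p(x)>0$.*

*Proof of Lemma 1.* (i) Sum out the proper descendants of $v$, children before parents. What remains is $k_v(x_v\mid x_{\mathrm{Pa}(v)})$ times a function of the nondescendants of $v$.

(ii) Necessity is the chain rule in a topological order. For sufficiency, choose the conditional mass functions arbitrarily at parent values of probability zero. Their product is a mass function that agrees with $p$ on the support of $p$. It therefore equals $p$, and (i) applies. □

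**Lemma 2 (Separating Sets).** *Under Assumption 5, suppose $a\perp\!\!\!\perp c\mid C$ holds under $P$, where $a\neq c$ and $a,c\notin C$. Then $a$ and $c$ are nonadjacent in $\mathcal G^*$, and a common neighbor $b$ satisfies $a\to b\leftarrow c$ if and only if $b\notin C$.*

*Proof of Lemma 2.* Let $\pi$ be an edge $a-c$ or a path $a-b-c$, directed as in $\mathcal G^*$. Make the nodes of $\pi$ that have no parent along $\pi$ independent fair bits. Make each other node of $\pi$ the sum modulo 2 of its parents along $\pi$, and set all remaining variables to 0. This distribution is Markov to $\mathcal G^*$ by Lemma 1(i), so by faithfulness it too satisfies $a\perp\!\!\!\perp c\mid C$.

If $\pi$ is $a\to b\leftarrow c$, then $b=a\oplus c$, and the independence forces $b\notin C$. Otherwise all nodes of $\pi$ equal the same fair bit, and the independence forces $C$ to contain an interior node of $\pi$. In that case $\pi$ is not an edge, and $b\in C$. □

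*Proof of Proposition 1.* Fix $v$ and list $G_v$ in a topological order of $\mathcal H$. The members of $G_v\cap H_v$ come first, because the others are children of $v$ in $\mathcal H$.

Let $u$ be one of those others. Every $w\in G_v\setminus\{u\}$ is adjacent to $u$, since otherwise $w\to v\leftarrow u$ would be a v-structure of $\mathcal G$ but not of $\mathcal H$. Hence the members of $G_v$ listed before $u$ are exactly those in $G_v\cap H_u$. Adding the variables $u$ to the conditioning set in the listed order gives

$$
p(v\mid G_v)=p(v\mid G_v\cap H_v)\prod_{u\in G_v\setminus H_v} r(u,v\mid G_v\cap H_u).
$$

The product over $v$ is the first equality in (2). Exchanging $\mathcal G$ and $\mathcal H$ turns the factor $r(u,v\mid G_v\cap H_u)$ of each disputed edge into $r(v,u\mid H_u\cap G_v)$. By (1), the middle expression is unchanged, which gives the second equality. □

*Proof of Theorem 1.* By Assumption 7, each test reports a fact about $P$.

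*Skeleton.* Every edge of $\mathcal G^*$ is present initially by Assumption 3, and is never deleted by Lemma 2. Now take a nonexcluded pair $\{a,c\}$ that is nonadjacent in $\mathcal G^*$. By Assumption 3(i), $\mathcal G^*$ has a topological order that respects the stages. Let $c$ be the later of the two. Assumption 4 gives $a\perp\!\!\!\perp c\mid \mathrm{Pa}_{\mathcal G^*}(c)$.

If $c\notin\mathbf Y$, this statement involves no variable of $\mathbf Y$. If $c\in\mathbf Y$, it does not involve $W$, by Assumption 3(ii) and because the pair is not excluded. So it lies within the sample assigned to the pair. That sample omits a variable, so $|\mathrm{Pa}_{\mathcal G^*}(c)|\le|\mathbf V|-3$. This test or an earlier one therefore deletes the edge, and Phase 1 returns the skeleton of $\mathcal G^*$.

*Orientations.* Steps 1 and 2 draw only arrows of $\mathcal G^*$, by Lemma 2 and Assumption 3(i), respectively. They also orient every v-structure $a\to b\leftarrow c$ of $\mathcal G^*$. Indeed, $\{a,c\}$ is not excluded, because children of outcomes lie in $\mathbf Y$ and children of $W$ do not. So $\mathrm{Sep}(a,c)$ was recorded, and it omits $b$ by Lemma 2. Step 1 thus applies unless $b=W$, in which case $a,c\in\mathbf X$ and Step 2 applies.

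Suppose that Step 3 draws a first false arrow $u\to v$, so that $v\to u$ in $\mathcal G^*$. Under R2, $\mathcal G^*$ would have a cycle. Under the other rules, acyclicity gives $\mathcal G^*$ the v-structure $a\to u\leftarrow v$ (R1, R4) or $a\to u\leftarrow b$ (R3). Each contains an edge that was still undirected, contradicting the previous paragraph. Hence every arrow of $\mathcal G_2$ belongs to $\mathcal G^*$, and the two graphs have the same skeleton and v-structures. That is, $\mathcal G^*\in\mathbf G$.

*Equivalence.* Any $\mathcal G\in\mathbf G$ shares its skeleton and v-structures with $\mathcal G_2$, and so with $\mathcal G^*$. By Proposition 1 and Lemma 1(ii), the same discrete distributions are Markov to $\mathcal G$ and to $\mathcal G^*$. The two graphs therefore entail the same conditional independences. □
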